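\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\indent Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{\bf A Short Proof of the Range Criterion for Open-Loop Equilibria in Multi-Period Mean-Variance Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Ni, Li, Zhang and Krstic [arXiv:1803.08500] studied multi-period mean-variance portfolio selection with independent returns and a wealth-dependent trade-off. They proved that open-loop equilibrium controls exist for all initial pairs if and only if, in every period, the mean excess return lies in the range of the covariance matrix. Their proof rests on a general theory of time-inconsistent linear-quadratic control. This note derives the theorem, including the formula for the control, from one expansion of a variance and one telescoping sum. Their existence theorem for feedback equilibria is also proved directly and sharpened: one feedback strategy that is an equilibrium for all initial pairs exists if and only if the range condition holds in the last period, if any, whose mean excess return is nonzero.

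\medskip
{\bf Key words:} time-inconsistency, mean-variance portfolio selection, singular covariance matrix

\section{Introduction}

In \cite{NLZK}, Ni, Li, Zhang and Krstic determined when the multi-period mean-variance problem has open-loop equilibrium controls, allowing the covariance matrices of the returns to be singular. Their answer is a condition of elementary linear algebra. The purpose of this note is to give it an equally elementary proof.

The mean-variance criterion goes back to Markowitz \cite{Markowitz}, and the market below is that of Li-Ng \cite{Li-Ng}. Trading takes place at the dates $\T=\{0,\dots,N-1\}$, and we write $\T_t=\{t,\dots,N-1\}$. In period $k$, a riskless asset has the deterministic return $s_k>1$, and $m$ risky assets have the random return vector $e_k$. The vectors $e_0,\dots,e_{N-1}$ are independent and square integrable. Let $O_k=e_k-s_k(1,\dots,1)^T$ be the excess return. If $u_k\in\R^m$ lists the amounts held in the risky assets, with short positions permitted, the wealth evolves by
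\begin{equation}\label{wealth}
X_{k+1}=s_kX_k+O_k^Tu_k,\qquad X_t=x,\qquad k\in\T_t.
\end{equation}

Let $\F_k=\sigma(e_0,\dots,e_{k-1})$, and let $\E_k$ and $\Var_k$ be the mean and variance conditional on $\F_k$. Denote by $l^2_\F(k;\R^d)$ the space of square-integrable $\F_k$-measurable vectors in $\R^d$, and put $l^2_\F(\T_t;\R^m)=\prod_{k\in\T_t}l^2_\F(k;\R^m)$. Two constants $\mu_1,\mu_2>0$ are fixed throughout.

\textbf{Problem (MV)}. Given an initial pair $(t,x)$, with $t\in\T$ and $x\in l^2_\F(t;\R)$, minimize
\[
J(t,x;u)=\Var_t(X_N)-(\mu_1x+\mu_2)\E_tX_N
\]
over $u\in l^2_\F(\T_t;\R^m)$, subject to (\ref{wealth}).

A control that is optimal at time $t$ need not remain optimal later. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium, in which no change made at a single date lowers the cost seen from that date. For a constant trade-off, equilibria were found by Basak-Chabakauri \cite{Basak} and Czichowsky \cite{Czichowsky}. For a wealth-dependent trade-off, feedback equilibria were found by Bj\"ork-Murgoci-Zhou \cite{BMZ} in continuous time and by Wu \cite{Wu} in discrete time. Hu-Jin-Zhou \cite{HJZ} constructed open-loop equilibria in continuous time, and Ni-Zhang-Krstic \cite{NZK} treated the discrete-time open-loop problem with $\mu_1=0$.

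The theorem in question is \cite[Theorem 3.1]{NLZK}. It says that Problem (MV) has an open-loop equilibrium control for every initial pair if and only if $\E O_k\in\Ran(\Cov(O_k))$ for all $k$, and it gives such a control explicitly. The only earlier proof that we know is the original one, which invokes the linear-quadratic theory of \cite{NLZK-mixed}. There, equilibria are characterized by a family of forward-backward stochastic difference equations, which is then decoupled into three sets of constrained difference equations. The constraints are checked for Problem (MV) in \cite{NLZK}. The later treatment of open-loop mean-variance controls in \cite{NSZ} also proceeds through Riccati-like equations.

The proof given here needs no adjoint equation, no decoupling and no result from these papers. Its first step, the expansion (\ref{variation}), is not new. For one risky asset and a constant trade-off it appears in \cite[Lemma 3.2]{Czichowsky}, where the resulting formula is traced to \cite{Basak} and to a thesis of K\"allblad. That paper also deduces the necessity of the corresponding condition on the mean return, and records the range condition for a single period. With a constant trade-off, the first-order conditions can be solved backwards one at a time. When $\mu_1>0$, each of them involves both earlier and later controls. We solve them all at once by the identity (\ref{telescope}), which writes the terminal wealth as an explicit sum of martingale increments.

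For feedback equilibria we work with the first two moments of the terminal wealth under a linear strategy, as is done in \cite{BMZ,Wu}. This replaces the case analysis in the proof of \cite[Theorem 3.4]{NLZK}. It also shows that the range condition is needed in one period only, a fact that we have not seen elsewhere. The mixed equilibria of \cite{NLZK-mixed,NLZK} are not considered.

Section \ref{sec:def} recalls the two notions of equilibrium. Section \ref{sec:main} contains the results and their proofs, and Section \ref{sec:example} applies them to an example of \cite{Li-Ng}.

\section{Equilibrium solutions}\label{sec:def}

We write Problem (MV)$_{tx}$ when the initial pair is $(t,x)$. Relations between random variables are meant almost surely.

\begin{definition}\label{def:feedback}
A feedback strategy is a family $\psi$ of maps $\psi_k:l^2_\F(k;\R)\to l^2_\F(k;\R^m)$, $k\in\T$. Let $J^\psi(k,\zeta;v)$ be the cost at $(k,\zeta)$ of investing $v$ at time $k$ and $\psi_\ell(X_\ell)$ at each time $\ell>k$. We call $\psi$ a feedback equilibrium strategy of Problem (MV) if
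\[
J^\psi(k,\zeta;\psi_k(\zeta))\le J^\psi(k,\zeta;v)
\]
for all $k\in\T$, $\zeta\in l^2_\F(k;\R)$ and $v\in l^2_\F(k;\R^m)$.
\end{definition}

\begin{definition}\label{def:open}
Let $u\in l^2_\F(\T_t;\R^m)$, and let $X$ be its wealth process (\ref{wealth}). We call $u$ an open-loop equilibrium control of Problem (MV)$_{tx}$ if
\[
\Delta_k(h):=J\big(k,X_k;(u_k+h,u_{k+1},\dots,u_{N-1})\big)-J\big(k,X_k;(u_k,\dots,u_{N-1})\big)\ge0
\]
for all $k\in\T_t$ and $h\in l^2_\F(k;\R^m)$.
\end{definition}

\begin{remark}
Definition \ref{def:open} is \cite[Definition 2.3]{NLZK}; the later controls stay fixed as random variables. Definition \ref{def:feedback} says that $(\psi_t,\dots,\psi_{N-1})$ is an equilibrium in the sense of \cite[Definition 2.2]{NLZK} for every $(t,x)$. Existence in our sense therefore gives existence in theirs for all initial pairs. Our necessity and uniqueness statements for feedback equilibria concern only strategies that serve all initial pairs at once.
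\end{remark}

\section{Characterization of the equilibrium solutions}\label{sec:main}

With $\dagger$ denoting the Moore-Penrose inverse, put
\[
b_k=\E O_k,\qquad w_k=O_k-b_k,\qquad C_k=\Cov(O_k),\qquad z_k=C_k^\dagger b_k,\qquad q_k=b_k^Tz_k\ge0.
\]
Let $\rho_k=s_k\cdots s_{N-1}$, with $\rho_N=1$, and along a wealth process write $\lambda_k=(\mu_1X_k+\mu_2)/2$. Since $O_k$ is independent of $\F_k$, we have $\E_kw_k=0$ and $\E_k(w_kw_k^T)=C_k$. For the same reason, $X_{k+1}$ is square integrable whenever $X_k$ and $u_k$ are. In particular, a control that is a deterministic affine function of the current wealth is admissible.

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 3.1]{NLZK}}]\label{thm:open}
The following are equivalent.
\begin{itemize}
\item[i)] Problem (MV)$_{tx}$ has an open-loop equilibrium control for every initial pair $(t,x)$.
\item[ii)] $b_k\in\Ran(C_k)$ for every $k\in\T$.
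\end{itemize}
In that case, an open-loop equilibrium control is obtained by running (\ref{wealth}) with
\begin{equation}\label{control}
u_k=\frac{\mu_1X_k+\mu_2}{2a_{k+1}}\,z_k,\qquad k\in\T_t,
\end{equation}
where the positive numbers $a_k$ are defined by $a_N=1$ and $a_k=s_ka_{k+1}+\frac{\mu_1}{2}q_k$.
\end{theorem}

\emph{Proof}. For any control, adding $h$ to $u_k$ adds $\rho_{k+1}h^TO_k$ to $X_N$. Expanding the variance gives
\begin{equation}\label{variation}
\Delta_k(h)=\rho_{k+1}^2\,h^TC_kh+2\rho_{k+1}\,h^Tg_k,\qquad g_k:=\E_k(w_kX_N)-\lambda_kb_k.
\end{equation}

i)$\Rightarrow$ii). Take an equilibrium for the initial pair $(k,0)$, so that $\lambda_k=\mu_2/2>0$. If $h\in\Ker(C_k)$, then $h^Tw_k=0$, and so
\begin{equation}\label{kernel}
0\le\Delta_k(\pm h)=\mp2\rho_{k+1}\lambda_k\,h^Tb_k.
\end{equation}
Hence $b_k\in\Ker(C_k)^\perp=\Ran(C_k)$.

ii)$\Rightarrow$i). Under (\ref{control}), the definition of $a_\ell$ gives
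\[
a_{\ell+1}X_{\ell+1}=s_\ell a_{\ell+1}X_\ell+\lambda_\ell(q_\ell+w_\ell^Tz_\ell)=a_\ell X_\ell+\frac{\mu_2}{2}q_\ell+\lambda_\ell w_\ell^Tz_\ell.
\]
For $k\in\T_t$, summing over $\ell\in\T_k$ yields
\begin{equation}\label{telescope}
X_N=a_kX_k+\frac{\mu_2}{2}\sum_{\ell=k}^{N-1}q_\ell+\sum_{\ell=k}^{N-1}\lambda_\ell w_\ell^Tz_\ell.
\end{equation}
Multiply by $w_k$ and apply $\E_k$. The first two terms on the right drop out because $\E_kw_k=0$. In the last sum, the terms with $\ell>k$ drop out because $\E_\ell w_\ell=0$. What remains is
\[
\E_k(w_kX_N)=\lambda_kC_kz_k=\lambda_kb_k,
\]
where the second equality is ii). Thus $g_k=0$, and $\Delta_k(h)\ge0$ by (\ref{variation}). \hfill$\square$

\begin{remark}
In \cite{NLZK} the control is written as $-\widehat{\mathcal O}_k^\dagger(\widehat{\mathcal L}_kX_k+\widehat\theta_k)$. With $P_k$ standing for their $\widehat S_k+\widehat T_k$, the coefficients are
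\begin{gather*}
\widehat{\mathcal O}_k=P_{k+1}C_k,\qquad \widehat{\mathcal L}_k=-\tfrac{\mu_1}{2}\rho_{k+1}b_k,\qquad \widehat\theta_k=-\tfrac{\mu_2}{2}\rho_{k+1}b_k,\\
P_N=1,\qquad P_k=s_k^2P_{k+1}-s_kP_{k+1}b_k^T\widehat{\mathcal O}_k^\dagger\widehat{\mathcal L}_k.
\end{gather*}
If $P_{k+1}=\rho_{k+1}a_{k+1}$, then $P_k=s_k^2P_{k+1}+\frac{\mu_1}{2}\rho_kq_k=\rho_ka_k$. So $P_k=\rho_ka_k$ for all $k$, and their control is exactly (\ref{control}).
\end{remark}

The same two identities describe all open-loop equilibria. The next statement contains \cite[Corollary 3.2]{NLZK}.

\begin{corollary}\label{cor:all}
Suppose that $b_k\in\Ran(C_k)$ for all $k\in\T_t$. A control $u\in l^2_\F(\T_t;\R^m)$ is an open-loop equilibrium control of Problem (MV)$_{tx}$ if and only if
\[
d_k:=a_{k+1}u_k-\lambda_kz_k\in\Ker(C_k),\qquad k\in\T_t.
\]
All such controls have the same wealth process. If $C_k\succ0$ for all $k\in\T_t$, then (\ref{control}) is the only one.
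\end{corollary}

\emph{Proof}. By (\ref{variation}), $u$ is an equilibrium if and only if every $g_k$ vanishes. Indeed, testing with $h\in\mathbb Q^m$ shows that, in equilibrium and outside one null set, the quadratic (\ref{variation}) is nonnegative on all of $\R^m$.

For a general control, the right side of (\ref{telescope}) has the extra term $\sum_{\ell\ge k}O_\ell^Td_\ell$. Therefore
\[
g_k=C_kd_k+\sum_{\ell>k}\E_k(w_kO_\ell^Td_\ell).
\]
Both $b_\ell$ and $w_\ell$ lie in $\Ran(C_\ell)$, so $C_\ell d_\ell=0$ implies $O_\ell^Td_\ell=0$. By backward induction, all $g_k$ vanish if and only if all $C_kd_k$ do. In that case the $d_k$ have no effect on the wealth, and $d_k=0$ whenever $C_k\succ0$. \hfill$\square$

\begin{remark}\label{rem:one-pair}
An open-loop equilibrium for a single pair $(t,x)$ with $x\ge0$ already forces $b_k\in\Ran(C_k)$ for all $k\in\T_t$. Otherwise, let $k$ be the first date in $\T_t$ at which this fails. The computation (\ref{kernel}) gives $\lambda_k=0$, so $X_k$ is the negative constant $-\mu_2/\mu_1$. If $t\le\ell<k$ and $X_{\ell+1}$ is constant, then $u_\ell^TC_\ell u_\ell=\Var_\ell(X_{\ell+1})=0$. As $O_\ell\in\Ran(C_\ell)$, it follows that $O_\ell^Tu_\ell=0$ and $X_\ell=X_{\ell+1}/s_\ell$. Descending to time $t$ gives $x<0$, a contradiction.
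\end{remark}

We turn to feedback strategies. Define random variables $A_k,B_k$ backwards from $A_N=1$ and $B_N=0$. At step $k$, abbreviate $(A,B)=(A_{k+1},B_{k+1})$ and set
\begin{equation}\label{recursion}
\left\{
\begin{array}{l}
M_k=\E(A^2)C_k+\Var(A)\,b_kb_k^T\succeq0,\\[1mm]
L_k=\big(s_k\Var(A)-\frac{\mu_1}{2}\E A\big)b_k,\qquad \theta_k=\big(\Cov(A,B)-\frac{\mu_2}{2}\E A\big)b_k,\\[1mm]
\Psi_k=-M_k^\dagger L_k,\qquad \gamma_k=-M_k^\dagger\theta_k,\\[1mm]
A_k=A(s_k+O_k^T\Psi_k),\qquad B_k=B+AO_k^T\gamma_k.
\end{array}\right.
\end{equation}
The pair $(A_k,B_k)$ is a square-integrable function of $O_k,\dots,O_{N-1}$. The last line says that investing $\Psi_\ell X_\ell+\gamma_\ell$ at all times $\ell\ge k$ produces $X_N=A_kX_k+B_k$.

\begin{theorem}\label{thm:feedback}
The following are equivalent.
\begin{itemize}
\item[i)] Problem (MV) has a feedback equilibrium strategy in the sense of Definition \ref{def:feedback}.
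\item[ii)] $L_k,\theta_k\in\Ran(M_k)$ for every $k\in\T$.
\item[iii)] Either all $b_k$ are zero, or $b_\tau\in\Ran(C_\tau)$ for $\tau=\max\{k:b_k\ne0\}$.
\end{itemize}
In that case, $\psi_k(\zeta)=\Psi_k\zeta+\gamma_k$, $k\in\T$, is such a strategy. It is the only one if $C_k\succ0$ for all $k\in\T$.
\end{theorem}

\emph{Proof}. Suppose that $\psi$, followed from time $k+1$, turns every $X_{k+1}$ into $X_N=AX_{k+1}+B$. Investing $v$ at $(k,\zeta)$ then gives
\[
X_N=Aw_k^Tv+A(s_k\zeta+b_k^Tv)+B.
\]
Since $\F_k$, $w_k$ and $(A,B)$ are independent, the first term is conditionally centered and uncorrelated with the rest. Hence
\begin{equation}\label{quadratic}
J^\psi(k,\zeta;v)=v^TM_kv+2v^T(L_k\zeta+\theta_k)+(\text{terms free of }v).
\end{equation}

ii)$\Rightarrow$i). Formula (\ref{quadratic}) applies to the stated linear strategy at every $k$. Under ii), it is minimized by $v=\Psi_k\zeta+\gamma_k$.

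i)$\Rightarrow$ii). Let $\psi$ be any feedback equilibrium strategy. We show by backward induction that it leads from $(k,\zeta)$ to $X_N=A_k\zeta+B_k$, which is trivial for $k=N$. If this holds for $k+1$, then $\psi_k(\zeta)$ minimizes (\ref{quadratic}). Testing with $v\in\mathbb Q^m$ as before, we get $M_k\psi_k(\zeta)+L_k\zeta+\theta_k=0$. The choices $\zeta=0$ and $\zeta=1$ give ii) at $k$.

Now $h=\psi_k(\zeta)-\Psi_k\zeta-\gamma_k$ satisfies $M_kh=0$, and hence also $L_k^Th=0$. The first relation gives $\Var(A)\,b_k^Th=0$, and the second then gives $(\E A)\,b_k^Th=0$. Thus
\[
\E_k\big[(AO_k^Th)^2\big]=h^TM_kh+\big((\E A)\,b_k^Th\big)^2=0.
\]
So $h$ does not affect $X_N$, and the induction is complete.

ii)$\Leftrightarrow$iii). Whenever $b_k=0$, we have $L_k=\theta_k=\Psi_k=\gamma_k=0$. We may therefore assume that $\tau$ exists, and then $(A_{\tau+1},B_{\tau+1})=(\rho_{\tau+1},0)$. Consequently $M_\tau=\rho_{\tau+1}^2C_\tau$, while $L_\tau$ and $\theta_\tau$ are nonzero multiples of $b_\tau$. So ii) at $\tau$ is the same as iii).

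It remains to deduce ii) at $k<\tau$ from iii). Since $C_\tau z_\tau=b_\tau\neq0$, the variable $A_\tau=\rho_\tau+\frac{\mu_1}{2}O_\tau^Tz_\tau$ has positive variance. We have $A_{k+1}=A_\tau G$, where $G=\prod_{k<\ell<\tau}(s_\ell+O_\ell^T\Psi_\ell)$ is independent of $A_\tau$. If $G=0$ almost surely, then $L_k=\theta_k=0$. Otherwise $\Var(A_{k+1})\ge\Var(A_\tau)\E(G^2)>0$, so that $b_k\perp\Ker(M_k)$, that is, $b_k\in\Ran(M_k)$. In both cases ii) holds at $k$.

Finally, let every $C_k$ be positive definite. Then $\E(s_k+O_k^T\Psi_k)^2=(s_k+b_k^T\Psi_k)^2+\Psi_k^TC_k\Psi_k>0$ for all $k$. It follows that $\E(A_{k+1}^2)>0$ and $M_k\succ0$, which forces $h=0$ above. \hfill$\square$

\begin{remark}
Put $r_k=s_k+b_k^T\Psi_k$. Taking moments in the last line of (\ref{recursion}) gives
\begin{gather*}
\E A_k=r_k\E A,\qquad \E(A_k^2)=(r_k^2+\Psi_k^TC_k\Psi_k)\E(A^2),\\
\Cov(A_k,B_k)=r_k\Cov(A,B)+\big(s_k\Var(A)b_k+M_k\Psi_k\big)^T\gamma_k.
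\end{gather*}
These are the difference equations of \cite[Theorem 3.3]{NLZK}, under the identifications
\[
\widetilde S_k=\E(A_k^2),\quad \widetilde{\mathcal S}_k=\Var(A_k),\quad \widetilde U_k=-\tfrac{\mu_1}{2}\E A_k,\quad \widetilde\pi_k=\Cov(A_k,B_k)-\tfrac{\mu_2}{2}\E A_k.
\]
Thus $(M_k,L_k,\theta_k)$ is their $(\widetilde{\mathbb O}_k,\widetilde{\mathbb L}_k,\widetilde\theta_k)$, and ii) is their solvability condition. If $b_k\in\Ran(C_k)$ for all $k$, then iii) holds, and we recover \cite[Theorem 3.4]{NLZK} with the same strategy. The uniqueness statement corresponds to \cite[Theorem 3.5]{NLZK}.
\end{remark}

\section{Revisiting an example of \cite{Li-Ng}}\label{sec:example}

As in \cite{NLZK}, take the market of \cite[Example 2]{Li-Ng} with $\mu_1=\mu_2=1$. Here $N=4$, $m=3$ and, for every $k$,
\[
s_k=1.04,\qquad
b_k=\begin{bmatrix}0.122\\0.206\\0.188\end{bmatrix},\qquad
C_k=\begin{bmatrix}0.0146&0.0187&0.0145\\0.0187&0.0854&0.0104\\0.0145&0.0104&0.0289\end{bmatrix}\succ0.
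\]

\textbf{\underline{Open-loop equilibrium control}}

We find $z_k\approx(0.948,\,1.538,\,5.476)^T$ and $q_k\approx1.462$, so that $a_k\approx1.04\,a_{k+1}+0.731$. By Corollary \ref{cor:all}, the only open-loop equilibrium control is $u_k=(X_k+1)z_k/(2a_{k+1})$. Its coefficients, listed below, agree with those computed in \cite[Section 4]{NLZK}.
\[
\begin{array}{c|c|c}
k&a_{k+1}&z_k^T/(2a_{k+1})\\ \hline
0&3.407&(0.139,\ 0.226,\ 0.804)\\
1&2.573&(0.184,\ 0.299,\ 1.064)\\
2&1.771&(0.268,\ 0.434,\ 1.546)\\
3&1&(0.474,\ 0.769,\ 2.738)
\end{array}
\]

\textbf{\underline{A degenerate variant}}

In period $0$ only, replace the return of the first risky asset by its mean $1.162$. The first row and column of $C_0$ become zero while $b_0$ is unchanged, so $b_0\notin\Ran(C_0)$. By Remark \ref{rem:one-pair}, no initial pair $(0,x)$ with $x\ge0$ has an open-loop equilibrium control. On the other hand, $\tau=3$ and $C_3\succ0$, so Theorem \ref{thm:feedback} still provides a feedback equilibrium strategy.

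\end{document}
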